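# Private Everlasting Prediction of Thresholds and Rectangles Costs $\epsilon^{-3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A private everlasting predictor is trained on finitely many labeled examples and then labels an endless stream of queries, protecting the queries as well as the examples. For classes that cannot be learned privately, known predictors use a number of examples proportional to $1/\epsilon^2$, while the known lower bound is proportional to $1/\epsilon$. We close this gap for thresholds and axis-aligned rectangles, and find that neither rate is correct. In $d$ dimensions, with error $\alpha$, the sample complexity is $\tilde\Theta(d/(\alpha\epsilon^{3/2}))$, and an efficient predictor attains it. The lower bound also holds for halfspaces. It implies that a class admits a near-linear dependence on $1/\epsilon$ exactly when its Littlestone dimension is finite. Our proof treats the query stream as a growing dataset and converts its privacy into a form of posterior stability, which limits how quickly predictions can change across a decision boundary.

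## 1 Introduction

Releasing a model under differential privacy [1, 2] can be far harder than learning it. Even thresholds on the real line cannot be learned privately from any finite sample [3, 4]. Private prediction [5] avoids this obstacle by keeping the model secret and releasing only the labels that users request.

The basic method trains several models on disjoint data and answers by a noisy vote [5, 6], but its privacy budget eventually runs out. Naor et al. [7] showed that prediction can continue forever if the predictor retrains on its own queries, which must then be protected too. Their *private everlasting predictor* uses $\tilde O(d^2/(\alpha\epsilon^2))$ labeled examples for VC dimension $d$, error $\alpha$ and privacy parameter $\epsilon$. Stemmer [8] gave an efficient predictor for rectangles in $\mathbb R^d$ that uses $\tilde O(d/(\alpha\epsilon^2))$ examples.

These results leave the price of privacy undetermined. To our knowledge, the best lower bound is $\Omega(d/(\alpha\epsilon))$, which already holds for a single prediction [5]. No such gap arises in private learning, since running a learner on a random $\epsilon$-fraction of the data improves its privacy parameter from a constant to $O(\epsilon)$ [2]. That argument fails for an everlasting predictor, which must also answer the queries it leaves out.

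We determine the price for thresholds and rectangles. We prove that $\Omega(d/(\alpha\epsilon^{3/2}))$ examples are necessary (Theorem 3.5) and that $\tilde O(d/(\alpha\epsilon^{3/2}))$ suffice (Theorem 4.5). A lower bound of order $\epsilon^{-3/2}$ holds for every class of infinite Littlestone dimension, and hence whenever private learning is impossible.

The lower bound rests on group privacy and has parallels with the approach of Marchant and Rubinstein [9] to adaptive analysis of growing data, which extends that of Jung et al. [10]. They fix a snapshot, marginalize over later records, and resample the data from a posterior. They then convert differential privacy into *posterior stability*, in such a way that record-dependent parameters $\boldsymbol\delta(t)$ enter only through their sum. Their theorems do not apply directly here, because each response depends non-privately on its own query. We sum the $\boldsymbol\delta(t)$ as they do, and prove that the responses to two groups of queries reveal little about how many records lie between the groups. Applying it at every scale up to $1/\epsilon$ shows that the mean response changes by only $O(\sqrt\epsilon)$ over $1/\epsilon$ consecutive records.

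For the upper bound we analyze the Gaussian mechanism one record at a time, as in [9]. We arrange for each retained record to alter one vote on only $\tilde O(1/\epsilon)$ queries before it is replaced. A committee of $\tilde O(\epsilon^{-1/2})$ voters is then large enough to hide it.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and identify a concept with the set on which it equals 1. The notation $\tilde O$ hides powers of $\log(d/(\alpha\beta\epsilon\delta))$. Throughout, $\alpha,\beta,\epsilon,\delta\in(0,1)$.

### 2.1 Formulating Everlasting Prediction with Growing Data

**Dataset.** Records are indexed by arrival time. The first $n$ are labeled examples $(X_t,Y_t)\in\mathcal X\times\{0,1\}$. Every later record is an unlabeled query $X_t\in\mathcal X$. The *snapshot* at time $N$ consists of the first $N$ records.

**Predictor.** Before receiving query $t>n$, the predictor selects a secret, possibly random, hypothesis $h_t:\mathcal X\to\{0,1\}$ using the earlier records. It responds with $R_t=h_t(X_t)$.

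**Interaction.** An adversary supplies the training set and then chooses queries adaptively. At no more than one index $\tau$, called the *challenge*, it supplies two candidate records. The predictor receives the candidate selected by a secret bit $w$. If the challenge is a query, its response is withheld.

**Transcript.** The transcript $\Pi^w$ consists of the adversary's randomness and the responses it sees up to an arbitrary finite horizon.

### 2.2 Concept Classes

**Classes containing chains.** A class $\mathcal C$ *contains $d$ chains* if for every $M$ there are points $x_{i,j}$, with $i\in[d]$ and $j\in[M]$, such that every $\theta\in[M]^d$ has a concept $c_\theta\in\mathcal C$ with
$$c_\theta(x_{i,j})=\mathbf 1[j\le\theta_i].$$
Taking $x_{i,j}=je_i$ shows that rectangles and halfspaces in $\mathbb R^d$ contain $d$ chains. The concepts are $\prod_i[0,\theta_i]$ and $\{x:\sum_ix_i/\theta_i\le1\}$, respectively. Unions of $d$ intervals also contain $d$ chains. A class of Littlestone dimension at least $D$ contains $\lfloor\log_2D\rfloor$ thresholds [4, Theorem 3], so every class of infinite Littlestone dimension contains one chain.

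**Conjunctions of thresholds.** Given features $\phi_1,\dots,\phi_p:\mathcal X\to\mathbb R$, this class consists of the sets $\{x:\phi_a(x)\ge\theta_a\text{ for all }a\}$ with $\theta\in[-\infty,\infty]^p$. Its VC dimension is at most $p$. Thresholds have $p=1$ and rectangles in $\mathbb R^d$ have $p=2d$.

### 2.3 Accuracy and Privacy

**Definition 2.1** ([7]). A predictor is *$(\alpha,\beta)$-accurate* for $\mathcal C$ if the following holds for every $c\in\mathcal C$ and distribution $\mathcal P$. When all $X_t$ are i.i.d. from $\mathcal P$ and $Y_t=c(X_t)$ for $t\le n$, with probability at least $1-\beta$ every $h_t$ satisfies $\mathcal P(h_t\ne c)\le\alpha$.

Following [8, 9], we let the additive privacy parameter depend on the record.

**Definition 2.2.** A predictor is *$(\epsilon,\boldsymbol\delta)$-private* if for every adversary, index $t$, event $E$ and bit $w$,
$$\Pr(\Pi^w\in E,\ \tau=t)\le e^\epsilon\Pr(\Pi^{1-w}\in E,\ \tau=t)+\boldsymbol\delta(t).$$

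Naor et al. [7] call a predictor *$(\epsilon,\delta)$-private* if $\Pi^0$ and $\Pi^1$ are $(\epsilon,\delta)$-indistinguishable. This implies Definition 2.2 with $\boldsymbol\delta\equiv\delta$. Conversely, it follows from Definition 2.2 when $\sum_t\boldsymbol\delta(t)\le\delta$, by summing over $t$. Both of our bounds therefore hold under their definition.

## 3 Lower Bounds from Posterior Stability

The argument has four steps. We remove the predictor's dependence on the numerical values of the records (Lemma 3.1) and convert privacy to posterior stability (Lemma 3.3). We then show that posterior stability forces the responses to vary slowly (Theorem 3.4), and compare this with accuracy (Theorem 3.5). Proofs are in Appendix A.

Fix a snapshot size $N\ge2n$, disregard all later records, and put
$$\bar\delta=\frac1N\sum_{t\le N}\boldsymbol\delta(t).$$
A *pattern* $\omega$ specifies a chain in $\{0,\dots,d\}$ for each record, a label for each training record, and an ordering of the records. The ordering is a bijection $\pi:[N]\to[N]$, where $\pi(r)$ is the record at *position* $r$. Chain 0 stands for a single fixed point.

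We use the following *random pattern*. Each record is independently placed in run 0 with probability $1-8\alpha$, and in each of the runs $1,\dots,2d$ with probability $4\alpha/d$. Runs $2i-1$ and $2i$ make up chain $i$ and have true labels 1 and 0, respectively. Run 0 is chain 0 and has a fixed label $y_0$. Records are ordered by run, and uniformly at random within each run.

**Lemma 3.1.** *Suppose $\mathcal C$ contains $d$ chains and has an $(\alpha,\beta)$-accurate, $(\epsilon,\boldsymbol\delta)$-private predictor with $\alpha,\beta\le1/8$. Then there are a label $y_0$ and laws $\mu_\omega$ for $(R_{n+1},\dots,R_N)$, one for each pattern, with two properties.*

1. *Suppose $\omega$ and $\omega'$ agree on the chains, training labels and relative order of the records outside a set $B$. If $E$ depends only on responses to queries outside $B$, then*
$$\mu_\omega(E)\le e^{\epsilon|B|}\Big(\mu_{\omega'}(E)+\sum_{t\in B}\boldsymbol\delta(t)\Big).$$
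2. *Under the random pattern, among queries in chains $1,\dots,d$, correct responses outnumber incorrect ones by at least $2\alpha N$ in expectation.*

We now draw a random pattern $\omega$ and draw the responses from $\mu_\omega$. Let $\nu$ be the vector of run sizes. The posterior distribution of $\pi$ given $\nu$ is uniform, so rearranging the positions in any fixed way gives another draw from that posterior. This observation plays the role of the resampling lemma in [9, 10].

Set $V_r=2R_{\pi(r)}-1$ if position $r$ holds a query, and $V_r=0$ otherwise. A *block* $I$ is an interval of positions within one of the chains $1,\dots,d$. We write $V_I=(V_r)_{r\in I}$ and denote its average by $\bar V_I$. Consecutive blocks are always taken in the same chain.

**Definition 3.2.** The responses are *$(\kappa,\eta)$-posterior stable at scale $b$* if, for every $\nu$, any four consecutive blocks $I_1,\dots,I_4$ of length $b$, any $u<v$ and $u'<v'$ in $[4]$, and any function $F$ with values in $[0,1]$,
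$$\mathbb E[F(V_{I_u},V_{I_v})\mid\nu]\le\kappa\big(\mathbb E[F(V_{I_{u'}},V_{I_{v'}})\mid\nu]+\eta\big).$$

To interpret this, suppose an analyst is shown the responses on a uniformly random pair of the four blocks. When $\eta=0$, the analyst's posterior odds between any two pairs are at most $\kappa$.

**Lemma 3.3** (DP to posterior stability). *The laws of Lemma 3.1 are $(e^{4\epsilon b},4b\bar\delta)$-posterior stable at every scale $b$.*

Only the average of $\boldsymbol\delta$ appears, so the lower bound survives even if a small fraction of the records receive no protection.

**Theorem 3.4** (Transfer theorem). *Suppose the responses are $(e^{4\epsilon b},4b\bar\delta)$-posterior stable at every scale $b$, with $\bar\delta\le\epsilon^2$. Then for every power of two $b\le1/(8\epsilon)$ and consecutive blocks $I,I'$ of length $b$,*
$$\mathbb E[(\bar V_I-\bar V_{I'})^2\mid\nu]\le16/b.$$

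Up to a constant, this is the bound that i.i.d. responses would satisfy. At $b\approx1/\epsilon$ it says that the mean response moves by $O(\sqrt\epsilon)$ per block. Passing from one label to the other therefore takes about $\epsilon^{-1/2}$ blocks, or $\epsilon^{-3/2}$ records.

**Theorem 3.5.** *Let $\mathcal C$ contain $d$ chains, and let $\alpha,\beta\le1/8$ and $\epsilon\le2^{-19}$. Suppose $\frac1N\sum_{t\le N}\boldsymbol\delta(t)\le\epsilon^2$ for all $N\ge2n$. Every $(\alpha,\beta)$-accurate, $(\epsilon,\boldsymbol\delta)$-private predictor for $\mathcal C$ has*
$$n\ge2^{-14}\,\frac{d}{\alpha\,\epsilon^{3/2}}.$$

Combining this with known private learners identifies the classes that have the usual dependence on $\epsilon$.

**Corollary 3.6.** *Fix $\mathcal C$ and $\alpha,\beta\le1/8$. Let $n(\epsilon)$ be the smallest sample size of an $(\alpha,\beta)$-accurate, $(\epsilon,\epsilon^2)$-private predictor. As $\epsilon\to0$, we have $n(\epsilon)=O(\epsilon^{-1}\log(1/\epsilon))$ if $\mathcal C$ has finite Littlestone dimension, and $n(\epsilon)=\Omega(\epsilon^{-3/2})$ otherwise.*

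## 4 Application: An Optimal Predictor from the Gaussian Mechanism

Theorem 3.4 suggests crossing each boundary in about $\epsilon^{-1/2}$ small steps, spaced about $1/\epsilon$ records apart. We implement this for conjunctions of $p$ thresholds, with one voter for each step. Proofs are in Appendix B.

### 4.1 Privacy and Accuracy Guarantee

Each voter holds a short list of feature values, called its *panel*. As in Stemmer's predictor [8], it replaces the panel with queries that fall near its boundary. Our voters differ in two ways. They keep only about an $\epsilon$-fraction of those queries, and they vote without noise on every query. Noise is added only to the sum of the votes.

Time is divided into phases. Phase $i$ has $m_i$ records, and phase 0 is the training set, so $n=m_0$. For $i\ge1$ set
$$L_i=iL_1,\qquad s_i=700L_i^3,\qquad \ell_i=s_iL_i,\qquad q_i=\frac{\epsilon}{64L_i},$$
$$\sigma_i^2=\frac{72L_i^2\ell_i}{q_i},\qquad k_i=\big\lceil3\sigma_i\sqrt{L_i}\big\rceil,\qquad m_{i-1}=\Big\lceil\frac{C\,i^2\,p\,L_i^{10}}{\alpha\epsilon^{3/2}}\Big\rceil,$$
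where $C$ is a large absolute constant. Note that $k_i=O(L_i^4/\sqrt\epsilon)$. Let $\eta_i=40pk_i2^{-L_i}$. Since $(m_{i-1}+m_i)pk_i=O(i^{16}L_1^{14}p^2/(\alpha\epsilon^2))$, we can choose an integer $L_1=O(\log(2p/(\alpha\beta\epsilon\delta)))$, at least 13, such that
$$\sum_{i\ge1}(m_{i-1}+m_i)\,\eta_i\le\min\{\beta,\delta\}.\tag{1}$$

In phase 0, each example is *marked* independently with probability $q_1$. The marked examples with label 1 are the *seeds* for phase 1. Later phases follow Algorithm 1, where parameters without a subscript belong to phase $i$.

**Algorithm 1: phase $i\ge1$.**

*Setup.* Append to the seeds infinitely many dummy seeds whose features all equal $+\infty$. For $a=1,\dots,p$ in turn:

- Draw an integer $O_a\ge0$ with $\Pr(O_a\ge o)=2^{-o/k}$.
- Cut $O_a+k$ slices. To cut a slice, draw $G\in\{2\ell,\dots,2\ell+L\}$ with $\Pr(G=g)\propto2^g$. Then remove the $G$ remaining seeds with the smallest $\phi_a$, breaking ties by index.
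- Discard the first $O_a$ slices. The $\phi_a$-values of the others form the panels of the $k$ voters for feature $a$.

Give every voter an empty *buffer*. Create one further empty buffer, the *alarm*.

*Round $t$.* For a voter of feature $a$, the *rank* of $X_t$ is the number of its panel values that are at most $\phi_a(X_t)$. The voter votes 1 if the rank is at least $\ell$, and 0 otherwise.

1. Draw independent $\xi_1,\dots,\xi_p\sim\mathcal N(0,\sigma^2)$. *Inspect* the features in order, computing the score of feature $a$ as the sum of its votes plus $\xi_a$. Stop and respond 0 at the first score below $k/2$. If there is none, respond 1.
2. Make the query a *probe* with probability $q_i$, mark it with probability $q_{i+1}$, and otherwise forget it. A marked query with response 1 is a seed for phase $i+1$.
3. If the query is a probe, each voter of an inspected feature *bids* independently with probability $\frac12e^{-|\mathrm{rank}-\ell|/s}$. If there are between 1 and $L$ bidders, a uniformly chosen bidder adds the query's value of its feature to its buffer. If there are more than $L$, add an entry to the alarm.
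4. Each buffer *fires* independently with probability $\frac12e^{-\max\{3\ell-\mathrm{size},\,0\}/s}$. When a voter's buffer fires, its contents replace the panel and the buffer is emptied. When the alarm fires, all later responses in this phase are 0, and only step 2 continues.

The noise in step 1 can be drawn before the query arrives, so that step defines a hypothesis $h_t$. Each round takes time polynomial in $t$ and $n$.

We first bound the influence of one entry over its whole lifetime. Any query on which the entry changes a vote has a chance of order $q/L$ of bringing its removal closer.

**Lemma 4.1.** *Consider two executions of a phase, either at the start of a round or just before step 4. Suppose their states agree, except that the first has one extra entry in one panel or buffer. Against any adversary that makes no further challenge, their transcript laws satisfy $P(E)\le e^2P'(E)+6\cdot2^{-L}$ for every event $E$.*

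The next lemma shows that the random slice sizes absorb an extra seed. It is a one-sided form of the slicing analysis of Cohen et al. [11].

**Lemma 4.2.** *Let $W'$ be the list of panels built from a set of seeds $A$. Let $W$ be the list built from $A\cup\{z\}$, with the entry of $z$ then deleted. For every $F$ with values in $[0,1]$,*
$$\mathbb EF(W)\le2(L+1)\,\mathbb EF(W')+4pk\,2^{-L}.$$

Since a record is rarely kept, these two bounds yield the target privacy parameter.

**Lemma 4.3.** *The predictor is $(\epsilon,\boldsymbol\delta)$-private with $\sum_t\boldsymbol\delta(t)\le\delta$.*

For accuracy, the random offsets $O_a$ ensure that an independent query attracts few bids, so the alarm does not fire.

**Lemma 4.4.** *The predictor is $(\alpha,\beta)$-accurate for conjunctions of $p$ thresholds.*

Lemmas 4.3 and 4.4, together with $n=m_0$, give the guarantee.

**Theorem 4.5.** *Conjunctions of $p$ thresholds have an efficient $(\alpha,\beta)$-accurate, $(\epsilon,\delta)$-private everlasting predictor with*
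$$n=O\Big(\frac{p}{\alpha\,\epsilon^{3/2}}\log^{10}\frac{2p}{\alpha\beta\epsilon\delta}\Big).$$
*With Theorem 3.5, the sample complexity for rectangles in $\mathbb R^d$ is $\tilde\Theta(d/(\alpha\epsilon^{3/2}))$ whenever $\alpha,\beta\le1/8$, $\epsilon\le2^{-19}$ and $\delta\le\epsilon^2$. The same holds for thresholds with $d=1$.*

### 4.2 Comparison with Alternative Guarantees

| Task | Class | Labeled examples | Source |
|---|---|---|---|
| One prediction | VC dimension $d$ | $\tilde\Theta(d/(\alpha\epsilon))$ | [5] |
| Everlasting | VC dimension $d$ | $\tilde O(d^2/(\alpha\epsilon^2))$ | [7] |
| Everlasting | Rectangles in $\mathbb R^d$ | $\tilde O(d/(\alpha\epsilon^2))$ | [8] |
| Everlasting | Rectangles in $\mathbb R^d$ | $\tilde\Theta(d/(\alpha\epsilon^{3/2}))$ | Theorems 3.5, 4.5 |
| Everlasting | Halfspaces in $\mathbb R^d$ | $\Omega(d/(\alpha\epsilon^{3/2}))$ | Theorem 3.5 |

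The comparison is asymptotic, as we have not optimized constants or logarithms. The predictor of [8] also stays accurate when an adversary injects queries adaptively. Ours is private against such an adversary, but we prove its accuracy only in the sense of Definition 2.1.

## 5 Related Work

Dwork and Feldman [5] introduced private prediction. Later work answers many queries while protecting only the training set [6, 12, 13]. Subsampling gives a linear dependence on $1/\epsilon$ in that setting, so the larger exponent in Theorem 3.5 is a cost of protecting the queries. Protected queries also appear in private online prediction [14, 15], where the true label is revealed after each round.

The use of differential privacy to control adaptive data analysis began with [16, 17]. Jung et al. [10] introduced the posterior stability argument. Marchant and Rubinstein [9] extended it to growing data with non-uniform $\boldsymbol\delta$, and Stemmer [8] used a summable $\boldsymbol\delta$ for everlasting prediction. In adaptive data analysis, stability certifies that answers are accurate, whereas we use it to limit their accuracy.

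Several other ingredients have precedents. The Ramsey argument in Lemma 3.1 follows Alon et al. [4]. Definition 3.2 is a local, approximate form of spreadability, whose exact form implies exchangeability for infinite sequences [18]. Retraining in phases on subsampled queries is from [7]. Charging a record only for the rounds that involve it is in the spirit of [19, 20]. Our additions are the multiscale argument of Theorem 3.4 and the committee of subsampled voters that matches it.

## 6 Conclusion

We have shown that private everlasting prediction of thresholds and rectangles has sample complexity $\tilde\Theta(d/(\alpha\epsilon^{3/2}))$. We have also shown that a near-linear dependence on $1/\epsilon$ is possible only for classes that are already privately learnable.

We have not determined the exponent for every class. For finite VC dimension and infinite Littlestone dimension it lies between $3/2$ and $2$, and halfspaces are a natural next case. It also remains open whether rectangles admit our rate together with accuracy under adaptively injected queries.

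## A Proofs for Section 3

**Proof of Lemma 3.1.** Take chains of length $M$. Fix any point $x_0\in\mathcal X$ and put $x_{0,j}=x_0$ for all $j$. A set $J=\{j_1<\dots<j_N\}\subseteq[M]$ *realizes* a pattern $\omega$ by giving record $\pi(r)$ the point $x_{i,j_r}$, where $i$ is its chain. Let $\mu_{\omega,J}$ be the law of the predictor's responses on this input.

For an integer $K\ge N$, color each $J$ by the numbers $\lfloor K\mu_{\omega,J}(\mathbf r)\rfloor$, listed over all patterns $\omega$ and response vectors $\mathbf r$. The number of colors does not depend on $M$. By Ramsey's theorem, for large enough $M$ there is a set $H_K\subseteq[M]$ of size $(2d+1)K$ whose $N$-subsets all have the same color. By compactness, along a subsequence of $K$, the laws $\mu_{\omega,J}$ converge to limits $\mu_\omega$, uniformly over $J\subseteq H_K$.

*Property 1.* For large $K$, place the records outside $B$, in their common order, at elements of $H_K$ with at least $N$ unused elements before, between and after them. Both patterns can then be realized within $H_K$ by inputs that differ only on $B$.

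Change the records of $B$ one at a time. Each change is a challenge by a non-adaptive adversary, and $E$ does not use the withheld response. Chaining the $|B|$ privacy inequalities and letting $K\to\infty$ proves the claim.

*Property 2.* Split $H_K$ into consecutive sets $H^0<H^1<\dots<H^{2d}$ of size $K$, and let $\theta_i=\max H^{2i-1}$. Pass to a further subsequence on which $c_\theta(x_0)$ is constant, and call its value $y_0$.

Define $\mathcal P$ as follows. Choose a run as in the random pattern, choose $j$ uniformly from the corresponding set, and output $x_{i,j}$, where $i$ is the chain of that run. Sorting $N$ independent draws by $j$, with ties broken at random, gives exactly the random pattern. Ties have probability at most $N^2/K$. Hence the joint law of the pattern and the responses converges to the one in the lemma.

A query falls in chains $1,\dots,d$ with probability $8\alpha$. Given $h_t$, the probability that it falls there and is misclassified is at most $\min\{\mathcal P(h_t\ne c_\theta),8\alpha\}$. By accuracy, this has expectation at most $\alpha+8\alpha\beta\le2\alpha$. Each query thus contributes at least $4\alpha$ to the expected difference, and there are at least $N/2$ queries. ∎

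**Proof of Lemma 3.3.** Condition on $\nu$. This fixes the chain and true label of every position, so the pattern is determined by the uniform bijection $\pi$.

Obtain $\pi'$ from $\pi$ by moving the contents of $I_u$ to $I_{u'}$, those of $I_v$ to $I_{v'}$, and those of the other two blocks to the two remaining places. Preserve the order within each block. This is a fixed permutation of the positions, so $\pi'$ is also uniform. Let $\omega$ and $\omega'$ be the two patterns.

Let $B$ consist of all records in the four blocks, except the queries that $\pi$ places in $I_u\cup I_v$. Then $|B|\le4b$. Since $u<v$ and $u'<v'$, the records outside $B$ keep their relative order. They also keep their chains, and every training record whose label might change is in $B$.

For fixed $\pi$, the quantity $F(V_{I_u},V_{I_v})$ under $\omega$ and the quantity $F(V_{I_{u'}},V_{I_{v'}})$ under $\omega'$ are the same function $f$ of the responses outside $B$. Integrating property 1 over the level sets of $f$ gives
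$$\mathbb E_{\mu_\omega}f=\int_0^1\mu_\omega(f>z)\,dz\le e^{4\epsilon b}\Big(\mathbb E_{\mu_{\omega'}}f+\sum_{r\in I_1\cup\dots\cup I_4}\boldsymbol\delta(\pi(r))\Big).$$
Now average over $\pi$. Each $\pi(r)$ is uniform on $[N]$, so the last sum has mean $4b\bar\delta$. ∎

**Proof of Theorem 3.4.** All expectations are conditional on $\nu$. Let $S_b$ be the maximum of $\mathbb E(\bar V_I-\bar V_{I'})^2$ over consecutive blocks of length $b$, or 0 if there are none. Then $S_1\le4$.

Two consecutive blocks of length $2b$ split into four blocks of length $b$, with averages $A_1,\dots,A_4$. Put $D_{uv}=\mathbb E(A_u-A_v)^2$. Expanding the squares gives
$$4\,\mathbb E\Big(\frac{A_1+A_2}2-\frac{A_3+A_4}2\Big)^2=D_{13}+D_{14}+D_{23}+D_{24}-D_{12}-D_{34}.\tag{2}$$

Let $\kappa=e^{4\epsilon b}$ and $D=\min\{D_{12},D_{34}\}\le S_b$. Apply posterior stability with $F$ equal to one quarter of the squared difference of the two averages. It shows that every $D_{uv}$ is at most $\kappa(D+16b\bar\delta)$. So the right side of (2) is at most $4\kappa(D+16b\bar\delta)-2D$. Since $\kappa-\frac12\le\frac{\kappa^2}2$, we obtain
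$$2b\,S_{2b}\le e^{8\epsilon b}\big(b\,S_b+32b^2\bar\delta\big).$$

Iterate this over the scales $1,2,\dots,b/2$. Their sum is below $b$, and the sum of their squares is below $b^2/3$. For $b\le1/(8\epsilon)$ and $\bar\delta\le\epsilon^2$, it follows that
$$b\,S_b\le e^{8\epsilon b}\Big(4+\frac{32}3b^2\bar\delta\Big)\le e\Big(4+\frac16\Big)<16.\qquad∎$$

**Proof of Theorem 3.5.** Let $b$ be the largest power of two not exceeding $1/(8\epsilon)$. Then $b\ge2^{16}$ and $b>1/(16\epsilon)$. Set
$$N=\Big\lfloor\frac{d\,b^{3/2}}{64\alpha}\Big\rfloor,\qquad\lambda=\frac{8\alpha N}d,$$
so that $b^{3/2}/9\le\lambda\le b^{3/2}/8$. Suppose for contradiction that $n\le N/2$. Then Lemmas 3.1 and 3.3 and Theorem 3.4 apply.

Condition on $\nu$ and consider a chain whose two runs have sizes $\nu_+$ and $\nu_-$. Its correct responses outnumber its incorrect ones by the sum of $V_r$ over the first run minus the sum over the second.

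Take $g=\lfloor\min\{\nu_+,\nu_-\}/b\rfloor$ consecutive blocks of length $b$ on each side of the boundary between the runs. Pair each block on the left with the block $g$ places to its right. By Theorem 3.4, the expected averages of consecutive blocks differ by at most $4/\sqrt b$. The $g$ pairs therefore contribute at most
$$g\cdot b\cdot\frac{4g}{\sqrt b}\le\frac{(\nu_++\nu_-)^2}{b^{3/2}}$$
in expectation. At most $|\nu_+-\nu_-|+2b$ positions are left over, and each contributes at most 1.

Now average over $\nu$. We have $\mathbb E(\nu_++\nu_-)^2\le\lambda^2+\lambda$ and $\mathbb E(\nu_+-\nu_-)^2=\lambda$. By property 2 of Lemma 3.1, the $d$ chains contribute at least $2\alpha N=d\lambda/4$ in total. Dividing by $d\lambda$ gives
$$\frac14\le\frac{\lambda+1}{b^{3/2}}+\frac1{\sqrt\lambda}+\frac{2b}\lambda\le\frac18+2^{-24}+3\cdot2^{-12}+\frac{18}{256}<\frac15,$$
a contradiction. Hence $n>N/2\ge d\,b^{3/2}/(256\alpha)\ge2^{-14}d/(\alpha\epsilon^{3/2})$. ∎

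**Proof of Corollary 3.6.** A class of finite Littlestone dimension has an $(\epsilon,\delta)$-differentially private PAC learner using $O((C_0+\log(1/(\beta\delta)))/(\alpha\epsilon))$ examples, where $C_0$ depends only on that dimension [21]. Run it once with $\delta=\epsilon^2$ and answer every query with its output. Queries then have no effect on other responses, so this predictor is private. A class of infinite Littlestone dimension contains one chain, so Theorem 3.5 applies. ∎

## B Proofs for Section 4

### B.1 Elementary Bounds

**Lemma B.1.** *The following hold for finite adapted sequences and integers $L\ge1$.*

1. *Suppose $B_j\in\{0,1\}$ has conditional mean at least $u_j\ge0$, where $u_j$ is determined by the past. Then $\sum_ju_j\le2\sum_jB_j+2L$, except with probability $e^{-L}$.*
2. *Suppose each trial ends in a strike, a stop, or neither, and that given the past a stop is at least as likely as a strike. Then $L$ strikes precede the first stop with probability at most $2^{-L}$.*
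3. *Let $u,u'\in(0,\frac12]$ satisfy $|\ln(u/u')|\le1/s$, where $s\ge2L$. Let $Z$ be the log-likelihood ratio of $\mathrm{Bernoulli}(u)$ to $\mathrm{Bernoulli}(u')$, evaluated at a draw from the former. Then $\mathbb Ee^{LZ}\le\exp(18L^2u/s^2)$.*

*Proof.* For part 1, $\exp(\sum_j(u_j/2-B_j))$ is a supermartingale. For part 2, so is $2^{\#\text{strikes}}\mathbf 1[\text{no stop so far}]$. Markov's inequality gives both claims.

For part 3, we have $|u-u'|\le2u/s$. Thus $|Z|\le1/s$ on outcome 1, and $|Z|\le2|u-u'|\le4u/s$ on outcome 0. It follows that $L|Z|\le1$ and $\mathbb EZ^2\le9u/s^2$. We use $e^y\le1+y+y^2$ for $|y|\le1$. Applied to $\mathbb Ee^{-Z}=1$, it gives $\mathbb EZ\le\mathbb EZ^2$. Applied again, it gives $\mathbb Ee^{LZ}\le1+2L^2\mathbb EZ^2$. ∎

### B.2 Privacy

**Proof of Lemma 4.1.** Fix the adversary's randomness. For the rest of the phase, extend the transcript to include the scores of inspected features, the outcomes of step 2, the bids, the chosen bidders and the firings.

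The extended transcript determines the queries, the responses and the new seeds. Later phases are therefore a post-processing of it. Along any common extended transcript, the two states differ only in the extra entry. That entry passes through at most two stages. All probabilities below refer to the first execution.

*Buffer stage.* While the entry is in a buffer, only that buffer's firing probability differs, and by a factor of at most $e^{1/s}$. Let $U_0$ be the sum of these firing probabilities over the stage. The stage contains at most one firing of this buffer. By Lemma B.1(1), $U_0\le2+2L$ except with probability $e^{-L}$.

*Panel stage.* Suppose the entry is in the panel of a voter for feature $a$. This stage ends when that voter's buffer fires, the alarm fires, or the phase ends. After that the entry has no effect.

In round $t$ of the stage, let $u_t=\frac12e^{-|\mathrm{rank}-\ell|/s}$ for this voter if feature $a$ is inspected, and let $u_t=0$ otherwise. Define
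$$U_1=\sum_{t\text{ a probe}}u_t,\qquad U_2=\sum_tu_t.$$
The ranks in the two executions differ by at most one, so the bid probabilities differ by a factor of at most $e^{1/s}$. The votes differ only if the rank in the first execution is exactly $\ell$, and then $u_t=\frac12$ if $a$ is inspected. Hence at most $2U_2$ revealed scores have different means, and those means differ by 1.

Call a round a *delivery* if this voter's buffer or the alarm receives an entry. A buffer of size at least $3\ell$ fires with probability $\frac12$ in each round. So each of these two buffers receives more than $3\ell+L$ entries during the stage with probability at most $2^{-L}$. Except with probability $2\cdot2^{-L}$, there are at most $8\ell$ deliveries.

Whenever the voter bids, a delivery follows with probability at least $1/L$. A delivery thus has conditional probability at least $qu_t/L$ just before step 2. It has conditional probability at least $u_t/L$ once the query is known to be a probe. Two applications of Lemma B.1(1) give
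$$U_1\le18L\ell,\qquad U_2\le18L\ell/q,$$
except with a further probability of $2e^{-L}$.

*Total privacy loss.* Let $Z$ be the log-likelihood ratio of the extended transcript. It is a sum of conditional log-likelihood ratios, one for each revealed outcome. Coins are covered by Lemma B.1(3). A score whose means differ by 1 contributes a term $Z'$ with
$$\mathbb Ee^{LZ'}=e^{L(L+1)/(2\sigma^2)}\le e^{L^2/\sigma^2}.$$
Conditioning on the outcomes in order therefore gives $\mathbb Ee^{LZ-L^2\Gamma}\le1$, where
$$\Gamma=\frac{18(U_0+U_1)}{s^2}+\frac{2U_2}{\sigma^2}.$$
So $Z\le1+L\Gamma$ except with probability $e^{-L}$. When the bounds on $U_0,U_1,U_2$ hold,
$$L\Gamma\le\frac{342L^2\ell}{s^2}+\frac{36L^2\ell}{q\sigma^2}=\frac{342}{700}+\frac12<1.$$
Adding the failure probabilities gives $P(Z>2)\le6\cdot2^{-L}$. Finally, $P(E)\le e^2P'(E)+P(Z>2)$. ∎

**Proof of Lemma 4.2.** Condition on the offsets. This fixes the total number $J$ of slices and the feature used by each. Let $\mathbf G=(G_1,\dots,G_J)$ be the sizes used on $A\cup\{z\}$.

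Say that slice $j$ is a *near miss* if $G_j<2\ell+L$ and $z$ is exactly the $(G_j+1)$-th remaining seed when the slice is cut. Increasing $G_j$ by one would take $z$, and that size is twice as likely. By Lemma B.1(2), there are $L$ near misses with probability at most $2^{-L}$.

Call $\mathbf G$ *good* if it has fewer than $L$ near misses and no coordinate equal to $2\ell$. Since $\Pr(G_j=2\ell)\le2^{-L}$, it fails to be good with probability at most $(J+1)2^{-L}$.

Map a good $\mathbf G$ to $\mathbf G'=\mathbf G-e_j$ if slice $j$ takes $z$, and to $\mathbf G'=\mathbf G$ if no slice does. Slicing $A$ with $\mathbf G'$ gives the same slices with $z$ deleted. Also, $\Pr(\mathbf G)\le2\Pr(\mathbf G')$.

It remains to count the good preimages of $\mathbf G'$. Apart from possibly $\mathbf G'$ itself, they have the form $\mathbf G'+e_j$ for indices $j_1<\dots<j_r$. Under $\mathbf G'+e_{j_r}$, each of the slices $j_1,\dots,j_{r-1}$ misses $z$ but would take it with one more element. These are near misses, so $r\le L$. There are therefore at most $L+1$ good preimages.

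Summing over $\mathbf G$ gives the claimed inequality with additive term $(J+1)2^{-L}$. Averaging over the offsets completes the proof, since $\mathbb EO_a\le k/\ln2$ implies $\mathbb EJ+1\le4pk$. ∎

**Proof of Lemma 4.3.** Put $q_0=\eta_0=0$. Fix an index $t$ in phase $i\ge0$, and condition on a history in which the adversary issues its challenge at $t$. Such histories have the same law for both values of $w$.

Let $P_w$ be the conditional law of the transcript. Let $P_\bot$ be its law given that the challenge is neither a probe nor marked. In that case the record does not affect the state, and no response to it is shown. So $P_\bot$ does not depend on $w$.

If the challenge is a probe, it adds at most one entry to one buffer. Condition on where the entry goes. By Lemma 4.1, an event $E$ then has probability at most $e^2P_\bot(E)+\eta_i$.

If the challenge is marked, it has no effect on phase $i$ and adds at most one seed to phase $i+1$. Apply Lemma 4.1 to delete its entry from the panels. Then apply Lemma 4.2, with $F$ the conditional probability of $E$ given the panels. Since $2e^2(L+1)\le16L$ for $L\ge13$, the event has probability at most $16L_{i+1}P_\bot(E)+\eta_{i+1}$.

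Write $\bar q=q_i+q_{i+1}\le\frac12$. Since $e^2q_i+16L_{i+1}q_{i+1}\le\epsilon/2$, both values of $w$ satisfy
$$(1-\bar q)P_\bot(E)\le P_w(E)\le\big(1-\bar q+\tfrac\epsilon2\big)P_\bot(E)+\eta_i+\eta_{i+1}.$$
Thus $P_w(E)\le(1+\epsilon)P_{1-w}(E)+\eta_i+\eta_{i+1}$. Averaging over histories gives Definition 2.2 with $\boldsymbol\delta(t)=\eta_i+\eta_{i+1}$. By (1), these values sum to at most $\delta$. ∎

### B.3 Accuracy

We use the following consequence of the relative deviation bound [22] and Sauer's lemma. Let $\hat{\mathcal P}$ be the empirical distribution of $n'$ i.i.d. points from $\mathcal P$. Except with probability $e^{-L}$, every set $T$ in a family of VC dimension at most $p$ satisfies
$$\mathcal P(T)\le2\hat{\mathcal P}(T)+\frac{4\,(p\ln(2n'+1)+L+2)}{n'}.\tag{3}$$

**Proof of Lemma 4.4.** In phase $i$, let $\mathrm{lo}_a$ and $\mathrm{hi}_a$ be the smallest and largest values in the initial panels of feature $a$. Define
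$$K_i=\{x:\phi_a(x)\ge\mathrm{hi}_a\text{ for all }a\},\qquad K_0=c.$$
For a point $x$, call feature $a$ a *stop* if $\phi_a(x)<\mathrm{lo}_a$, and a *strike* if $\mathrm{lo}_a\le\phi_a(x)<\mathrm{hi}_a$. Consider the following events for phase $i$.

- (a) Every noise variable has magnitude below $k/2$.
- (b) No voter bids at rank 0 or at a rank of $2\ell$ or more.
- (c) No buffer fires with fewer than $2\ell$ entries.
- (d) Every query has fewer than $L$ strikes before its first stop.
- (e) Every offset is at most $kL$.
- (f) Phase $i-1$ has $n'\ge q_im_{i-1}/2$ marked records, and they satisfy (3) for all sets $K_{i-1}\setminus c'$ with $c'\in\mathcal C$.

*Probability of the events.* Each noise variable violates (a) with probability at most $2e^{-9L/8}$. Each coin violates (b) or (c) with probability at most $e^{-\ell/s}=e^{-L}$. Each offset violates (e) with probability at most $2^{-L}$. The marked records of phase $i-1$, including those that do not become seeds, are i.i.d. and independent of $K_{i-1}$. So (f) fails with probability at most $2\cdot2^{-L}$, by a Chernoff bound and (3).

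For (d), each query is independent of the setup of its phase, so we may treat it as a fixed point $x$. Condition on the seeds, on the setup of the features before $a$, and on an infinite sequence of slice sizes for feature $a$. Let $j^\star$ be the first slice in this sequence whose minimum exceeds $\phi_a(x)$. It exists because of the dummy seeds.

Feature $a$ is a stop exactly when $O_a+1\ge j^\star$. It is a stop or a strike only when $O_a+k+1\ge j^\star$. By the law of $O_a$, the first event has at least half the probability of the second. So a stop is at least as likely as a strike, and Lemma B.1(2) bounds the failure probability by $2^{-L}$ per query.

A union bound shows that (a)–(f) hold in phase $i$ except with probability $m_i\eta_i$. By (1), they hold in all phases with probability at least $1-\beta$. Assume this from now on.

*The alarm does not fire.* Suppose a panel $W$ has at least $2\ell$ values. By (b), its voter bids only on values in $[\min W,\max W)$. By (c) and induction, every panel always has at least $2\ell$ values, all within the range of that voter's initial panel.

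For a fixed feature, these half-open ranges are disjoint across voters. So at most one voter bids per feature, and only if that feature is a strike. At a stop all votes are 0, so by (a) no later feature is inspected. By (d) there are fewer than $L$ bidders. The alarm therefore stays empty, and by (c) it never fires.

*Every hypothesis of phase $i$ satisfies $K_i\subseteq h_t\subseteq c$.* A point of $K_i$ receives all $k$ votes for every feature, so it is labeled 1 by (a). Conversely, a point $x$ labeled 1 receives at least one vote for every feature, so $\phi_a(x)\ge\mathrm{lo}_a$ for all $a$. By induction on the phase, all real seeds lie in $c$. Hence $\mathrm{lo}_a$ is at least the $a$-th threshold of $c$, and $x\in c$.

*The sets $K_i$ lose little mass.* A marked record of phase $i-1$ that lies in $K_{i-1}$ is a seed. If it lies outside $K_i$, then its value of some $\phi_a$ is below $\mathrm{hi}_a$, so it was removed in a slice. By (e), the slices remove at most
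$$pk(L+1)(2\ell+L)=O(pL^9/\sqrt\epsilon)$$
seeds. By (f), $n'\ge Ci^2pL^9/(128\alpha\sqrt\epsilon)$, and (1) gives $\ln(2n'+1)\le L$. For a large enough absolute constant $C$, inequality (3) now yields
$$\mathcal P(K_{i-1}\setminus K_i)\le\frac{\alpha}{2i^2}.$$
Therefore every hypothesis of every phase $i$ satisfies
$$\mathcal P(h_t\ne c)\le\mathcal P(K_0\setminus K_i)\le\sum_{j\ge1}\frac\alpha{2j^2}<\alpha.\qquad∎$$
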